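# A Topological Lower Bound on the Size of Stable Transport Plans between Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Mixture Transport (OMT) couples two Gaussian mixtures stably, but uses all $K_0K_1$ pairs of their components. Unregularized transport needs only $K_0+K_1-1$ pairs. We determine how much of this gap can be closed when each component has $p$ parameters ranging over a convex body. We consider every rule that has exact marginals, is continuous, and ignores the order in which components are listed. For a fixed target, such a rule uses at least $K_1+(K_0-1)\min(p,K_1)$ pairs on some input, *whatever its transport cost*. This bound is optimal up to an additive term independent of $K_0$. For $K_0\ge2$, all $K_0K_1$ pairs are needed exactly when $K_1\le p$. When both mixtures vary and have up to $K$ components, the optimal worst-case number of pairs is $(1+o(1))\min(K^2,2pK)$ as $\min(p,K)\to\infty$. A convex quadratic program with a unique solution and arbitrarily small excess cost attains this asymptotic size.

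## 1 Introduction

Transport between mixture models replaces a coupling of samples by a coupling of subpopulations. Its output is a matrix recording how much of each source component goes to each target component, and this matrix is easiest to store and interpret when it is sparse. The unregularized problem has a solution with at most $K_0+K_1-1$ nonzero entries [2, 3], but that solution can jump when the components move. Marghi, Jin and Sümbül [1] address this by entropic regularization. Their OMT plan is unique and continuous, and it has $K_0K_1$ components [1, Corollary 1].

One might hope that another regularizer gives the same stability with a nearly tree-like plan. We show that continuity itself rules this out. If two equally weighted components rotate around each other until they exchange places, the mixture returns to its starting point. Along the way, a continuous rule must treat them alike. The more parameters a component has, the more such coincidences can be forced at once.

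**Contributions.** (1) We prove lower bounds on the number of nonzero entries for all continuous, order-independent rules, with no assumption on their accuracy (Theorems 1 and 2). (2) For a fixed target with affinely independent means, we show that the bound already follows from continuity of the transport *map*, the object studied in [1] (Lemma 1). (3) We construct stable solvers that nearly attain the bounds, including near-optimal ones (Theorems 3 and 4). (4) We deduce that the component count of OMT cannot be reduced at all in high dimension, and can be made linear in fixed dimension (Corollary 1).

## 2 Background

**Mixture models:** Let $\Theta\subset\mathbb R^p$, $p\ge1$, be compact and convex with nonempty interior. Let $\mu_\theta=\mathcal N(a(\theta),\Sigma(\theta))$ be Gaussians on $\mathbb R^d$, where $\theta\mapsto(a(\theta),\Sigma(\theta))$ is smooth and injective and $\Sigma(\theta)\succ0$. Thus $p=d$ for location mixtures ($a(\theta)=\theta$ and $\Sigma$ constant), $p=2d$ for diagonal covariances, and $p=d(d+3)/2$ for full covariances.

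Let $\mathcal P_K$ be the set of probability measures on $\Theta$ with at most $K$ atoms. We write the source and target mixing measures as
$$G=\sum_i\alpha_i\delta_{\theta_i},\qquad H=\sum_j\beta_j\delta_{\vartheta_j},$$
with distinct atoms and positive weights, and put $\nu_G=\sum_i\alpha_i\mu_{\theta_i}$. A coupling $\Omega\in\Pi(G,H)$ is a measure on $\Theta\times\Theta$, which we also view as a matrix $[\omega_{ij}]$.

**Optimal mixture transport:** Fix the component-level regularization $\varepsilon_1>0$. Let $\pi_{\theta\vartheta}$ be the entropic plan between $\mu_\theta$ and $\mu_\vartheta$ for the quadratic cost. Write $c(\theta,\vartheta)$ for its regularized cost and $T_{\theta\vartheta}$ for its barycentric map. The plan is Gaussian, the map is affine, and all three depend smoothly on $(\theta,\vartheta)$ [4]. Each $\Omega\in\Pi(G,H)$ gives a coupling of $\nu_G$ and $\nu_H$ and a map:
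$$\pi=\sum_{i,j}\omega_{ij}\pi_{\theta_i\vartheta_j},\qquad T(x)=\sum_{i,j}\frac{\omega_{ij}\mu_{\theta_i}(x)}{\nu_G(x)}\,T_{\theta_i\vartheta_j}(x).\tag{1}$$
OMT, as derived in [1, Appendix A], takes $\Omega$ to be the entropic plan between $G$ and $H$ for the cost $c$. All its entries are positive, and it is weakly continuous in $(G,H)$ [5].

## 3 Stable transport of mixture models

**Definition 1 (Stable solver).** A *solver* assigns a coupling $\Omega\in\Pi(G,H)$ to each $(G,H)\in\mathcal P_{K_0}\times\mathcal P_{K_1}$. A *fixed-target solver* does so for each $G\in\mathcal P_{K_0}$ and one given $H$ with exactly $K_1$ atoms. A solver is *stable* if it is weakly continuous. Its *size* is the largest number of positive entries in any output. It is *$\eta$-optimal* if $\int c\,d\Omega$ is always within $\eta$ of the minimum over $\Pi(G,H)$.

The input is a pair of measures, so a solver cannot use the order in which components are listed. This matters: the north-west corner rule is sparse and continuous on ordered lists, but it is not a function of the mixtures. OMT is a stable solver of size $K_0K_1$.

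The definition covers all continuous Gaussian-mixture couplings, however their components are chosen.

**Lemma 1.** *Suppose a rule assigns to each input a coupling $\pi$ of $\nu_G$ and $\nu_H$ that is a mixture of at most $s$ possibly degenerate Gaussians. Assume one of the following.*

*(i) The coupling $\pi$ is continuous in $(\nu_G,\nu_H)$ for the distance $W_2$.*

*(ii) The target is fixed and has affinely independent component means. For each $G$, the maps $T_G(x)=\mathbb E_\pi[y\mid x]$ satisfy $\mathbb E_{\nu_G}\|T_G-T_{G'}\|\to0$ as $W_2(\nu_G,\nu_{G'})\to0$.*

*Then the rule induces a stable solver of size at most $s$, with fixed target if the rule has one. Conversely, a stable solver of size $s$ gives, through (1), a rule of type (i) with at most $s$ components.* (Proof in Appendix A.1)

The continuity in (ii) is the qualitative form of the stability estimate stated in [1, Theorem 2].

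### 3.1 Lower bounds

None of the results in this subsection involves a cost function.

**Theorem 1 (Fixed target).** *Every stable fixed-target solver has the following properties.*

*(a) Its size is at least $K_1+(K_0-1)\min(p,K_1)$.*

*(b) Partition the target components into $g\le p$ nonempty groups $J_1,\dots,J_g$, and let $\tau>0$. There is a source with $K_0$ atoms, each of weight at least $1/(2K_0)$, such that*
$$\sum_{j\in J_l}\omega_{ij}\ge(1-\tau)\,\alpha_i\sum_{j\in J_l}\beta_j\qquad\text{for all }i,l.$$
(Proof in Appendix A.2)

Part (b) shows that the density is not caused by negligible entries. If $K_1\le p$, some output is arbitrarily close to the independent coupling $[\alpha_i\beta_j]$. For uniform $\beta$, discarding half of its entries then loses at least $(1-\tau)/4$ of the mass.

The sources in this proof have components close to each other. The next result does not need close components. It also shows that varying both mixtures roughly doubles the number of components for which full density is forced.

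**Proposition 1.** *Let $\ell$ be an odd prime with $\ell\le\min(2p-3,K_0,K_1)$. Every stable solver returns exactly the independent coupling for some pair of uniform measures, each on $\ell$ interior points of $\Theta$.*

*If $\Theta$ is replaced by $\mathbb R^p$, the atoms of each measure can be taken at least $\Delta$ apart, for any given $\Delta>0$. Continuity is then needed only on such inputs.* (Proof in Appendix A.3)

**Theorem 2 (Both mixtures vary).** *Let $\ell\le\min(K_0,K_1)$ be either a positive integer at most $p$, or an odd prime at most $2p-3$. Every stable solver has size at least*
$$\ell^2+\min(p,\ell)\,(K_0+K_1-2\ell).$$
(Proof in Appendix A.3)

### 3.2 Solvers that nearly attain the bounds

We replace the entropy of $\Omega$ by a penalty on its moments. Fix $D\ge2K_0K_1-1$. Let $\mathcal V$ be the space of polynomials in $(\theta,\vartheta)$ of degree at most $D$, let $\phi$ be the vector of its monomials, and put $M(\Omega)=\int\phi\,d\Omega$. For $C\in\mathcal V$ and $\rho>0$, consider the convex quadratic program
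$$\min_{\Omega\in\Pi(G,H)}\ \int C\,d\Omega+\frac\rho2\|M(\Omega)\|^2.\tag{2}$$

**Lemma 2.** *Program (2) has a unique solution and defines a stable solver. The maps (1) associated with inputs $(G,H)$ and $(G',H')$ satisfy*
$$\mathbb E_{\nu_G}\|T-T'\|\le A\,\big(W_1(G,G')+W_1(H,H')\big)^{1/2},$$
*where $A$ depends on the component family, $\varepsilon_1$, $D$, $C$ and $\rho$, but not on the inputs. Moreover, the solution $\Omega$ admits numbers $u_i,v_j$ such that*
$$\widetilde C(\theta_i,\vartheta_j)=u_i+v_j\quad\text{whenever }\omega_{ij}>0,\qquad\widetilde C:=C+\rho\langle M(\Omega),\phi\rangle.\tag{3}$$
(Proof in Appendix A.4)

By (3), each positive entry imposes an equation on a polynomial close to $C$. We choose $C$ so that only a limited number of these equations can hold together.

**Theorem 3.** *Fix a target with $K_1>p$ components. There is a fixed-target solver of the form (2) under which no two source components share more than $p$ target components. Its size is at most $pK_0+\binom{K_1}{p+1}$. For location mixtures, it can also be made $\eta$-optimal for any $\eta>0$.* (Proof in Appendix A.5)

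**Theorem 4.** *For every $\eta>0$ there is an $\eta$-optimal solver of the form (2) with size at most $(p+1)(K_0+K_1)-1$. For each fixed target there is one with size at most $(p+1)K_0+K_1-1$.* (Proof in Appendix A.5)

Let $s_H$ be the least size of a stable solver with fixed target $H$. Let $s(K_0,K_1)$ be the least size when both mixtures vary.

**Corollary 1.** *(a) If $K_1\le p$, then $s_H=K_0K_1$. If $K_1>p$, then*
$$pK_0+K_1-p\ \le\ s_H\ \le\ pK_0+\min\left\{\binom{K_1}{p+1},\ K_0+K_1-1\right\}.$$
*In this case the lower bound is exact if $K_1=p+1$ or $K_0\le2$, and $s_H<K_0K_1$ whenever $K_0\ge2$.*

*(b) As $\min(p,K)\to\infty$,*
$$s(K,K)=(1+o(1))\min(K^2,2pK),$$
*and the same holds if solvers must be $\eta$-optimal. For an odd prime $K$, we have $s(K,K)=K^2$ if $p\ge(K+3)/2$, and $s(K,K)<K^2$ if $p\le(K-3)/2$.* (Proof in Appendix A.5)

The size bounds for solvers use only the mixing measures and the continuity of $c$. They therefore also hold for ordinary discrete transport between finitely supported measures on a convex body in $\mathbb R^p$.

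## 4 Related Work

Bogachev and Popova [6] prove that near-optimal plans can be selected continuously, while optimal plans sometimes cannot. They do not control the support. Quadratic regularization [7] and cardinality constraints [8] are used to obtain sparse plans in practice, and the support of quadratically regularized plans has been estimated in continuous settings [9, 10]. These works analyze particular methods. We know of no earlier lower bound beyond $K_0+K_1-1$ that applies to every continuous selection. The view of convex regularization as a change of ground cost, which underlies (3), is developed in [11].

The closest impossibility results concern permutation-invariant learning. Zhang, Hare and Prügel-Bennett [12] observed that a planar point set cannot be ordered continuously. Dym, Lawrence and Siegel [13] generalized this and bounded the number of permutations in continuous weighted frames. We count entries of a coupling instead, and allow atoms to merge and weights to vary.

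Our proofs draw on equipartition theory. Repeated bisection by Borsuk–Ulam-type arguments appears in Gromov's waist theorem [14], and Euler classes over configuration spaces are used for convex equipartitions in [15]. Proposition 1 uses a cohomology computation going back to Cohen and Lusk [16], in the form given in [17]. The parameter count in Theorem 4 is in the spirit of Whiteley's generic incidence counts [18].

## 5 Examples

The table evaluates our bounds for three model classes used in [1]. For MERFISH we take full covariances. The entries are worst-case sizes over each class, not measurements on the fitted mixtures.

| Task | $p$ | $(K_0,K_1)$ | OMT | Least size, fixed target | Least size, both vary |
|---|---|---|---|---|---|
| sci-Plex, $d=16$ | $\ge16$ | $(3,5)$ | 15 | 15 | 15 |
| ImageNet, $d=2048$, diagonal | 4096 | $(1000,1000)$ | $10^6$ | $10^6$ | $10^6$ |
| MERFISH, $d=2$ | 5 | $(1000,1000)$ | $10^6$ | 5,995 to 6,999 | 9,979 to 11,999 |

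In the first two classes, no stable solver can save even one component. In the third, a stable near-optimal solver can discard more than 98% of them.

## 6 Conclusion

With a fixed target, a stable plan needs $\min(p,K_1)$ entries per source component in the worst case, even if it ignores transport cost entirely. Requiring near-optimality adds at most $K_0+p-1$ entries to this lower bound.

Several questions remain. We have not determined the exact lower-order terms, nor the leading constant for every unbalanced choice of $K_0,K_1,p$ when both mixtures vary. Our constructions reduce the size of the output, but we claim no improvement in running time. In Theorem 4, the choices of $C$ and $\rho$ are not explicit, and the Hölder constant may be large.

# Appendix

## A Proofs

### A.1 From Gaussian couplings to solvers

**Proof of Lemma 1.** We first recall that distinct nondegenerate Gaussian densities are linearly independent over the polynomials. Suppose $\sum_iP_ie^{Q_i}=0$, where each $P_i$ is nonzero and the quadratics $Q_i$ have pairwise nonconstant differences. These properties survive restriction to a generic line. Along that line one term dominates all others at infinity, a contradiction.

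In particular, a finite Gaussian mixture determines its components and weights. This extends to degenerate components by convolving with a standard Gaussian.

Consequently, each component of $\pi$ with positive weight has marginals $\mu_{\theta_i}$ and $\mu_{\vartheta_j}$ for some $i,j$. Let $\omega_{ij}$ be the total weight of those components. This defines $\Omega\in\Pi(G,H)$ with at most $s$ positive entries.

Let $(G^t,H^t)\to(G,H)$, so that the corresponding mixtures converge in $W_2$. A component of $\pi^t$ is described by its two marginal parameters and its cross-covariance $B$, and these range over a compact set. Any subsequence therefore has a further subsequence along which all weights and component parameters converge. Call the limiting mixture $\pi^\infty$ and its induced coupling $\Omega^\infty$. Then $\Omega^t\to\Omega^\infty$, and it suffices to show that $\Omega^\infty=\Omega$.

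In case (i), $\pi^\infty=\pi$, and identifiability finishes the proof.

In case (ii), put $b_j=a(\vartheta_j)$. A component of weight $w$ joining $i$ to $j$ contributes
$$w\,\mu_{\theta_i}(x)\left[b_j+B\,\Sigma(\theta_i)^{-1}(x-a(\theta_i))\right]$$
to $\nu_G(x)T_G(x)$. Hence $T_{G^t}$ converges pointwise to the barycentric map of $\pi^\infty$. By hypothesis this limit equals $T_G$ almost everywhere, and so everywhere.

By linear independence, the affine factors multiplying each $\mu_{\theta_i}$ agree. Evaluating them at $a(\theta_i)$ gives $\sum_j\omega^\infty_{ij}b_j=\sum_j\omega_{ij}b_j$. Both rows sum to $\alpha_i$, so affine independence of the $b_j$ makes them equal.

For the converse, $G\mapsto\nu_G$ is a continuous injection of the compact set $\mathcal P_K$, so its inverse is continuous. The map $\Omega\mapsto\pi$ in (1) is also continuous in $W_2$. ∎

### A.2 Splitting a component

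Consider a stable solver and hold $H$ fixed, with $n$ atoms. Let $G$ have fewer than $K_0$ atoms, all interior to $\Theta$. Choose an atom $\theta$, with weight $\alpha$ and row $r\in\mathbb R^n$ in the output. For $v\in S^{p-1}$ and small $t>0$, define
$$G_{t,v}=G-\alpha\delta_\theta+\frac\alpha2\big(\delta_{\theta+tv}+\delta_{\theta-tv}\big).$$
Its atoms are distinct and interior. Let $r^\pm(t,v)$ be the rows of $\theta\pm tv$ in the output at $G_{t,v}$.

Testing the outputs against continuous functions supported near their atoms gives two facts.

- For fixed $t$, the rows $r^\pm(t,v)$ are continuous in $v$.
- As $t\to0$, uniformly in $v$, we have $r^++r^-\to r$, and all other rows converge to their values at $G$.

Since $G_{t,-v}=G_{t,v}$, we have $r^+(t,-v)=r^-(t,v)$. For any linear map $L:\mathbb R^n\to\mathbb R^{p-1}$, the function $v\mapsto L(r^+-r^-)$ is therefore continuous and odd. By the Borsuk–Ulam theorem, which is trivial here if $p=1$, there is $v_t$ with
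$$L\big(r^+(t,v_t)-r^-(t,v_t)\big)=0.\tag{4}$$

**Lemma 3.** *Let $p\ge2$ and $1\le q\le p$, and suppose $r$ has at least $q$ positive entries. There are $t$ and $v$ such that:*

- *all positive entries in the other rows stay positive;*
- *each positive coordinate of $r$ is positive in $r^+$ or in $r^-$;*
- *at least $q$ of these coordinates are positive in both $r^+$ and $r^-$.*

*In particular, the output gains at least $q$ positive entries, and each new row has at least $q$.*

**Proof.** The first two statements hold for all small $t$. For the third, let
$$Q=\Big\{z\in\mathbb R^n:\ |z_j|\le r_j\text{ for all }j,\ \ \sum_jz_j=0\Big\}.$$
Call coordinate $j$ *free* at $z$ if $|z_j|<r_j$. Let $Q_0\subset Q$ consist of the points with fewer than $q$ free coordinates. Then $0\notin Q_0$.

Fix a set of $f\le q-1$ free coordinates, and fix the values $\pm r_j$ of the others. The zero-sum condition leaves an affine set of dimension at most $\max(f-1,0)\le p-2$. Thus $Q_0$ is covered by finitely many linear subspaces of dimension at most $p-1$. A generic $L:\mathbb R^n\to\mathbb R^{p-1}$ is injective on each of them, and so has no zero on $Q_0$.

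Use this $L$ in (4) and let $t\to0$. Along a subsequence, $r^+-r^-$ converges to some $z$. The two rows are nonnegative, have equal mass, and their sum tends to $r$. Hence $z\in Q$. Also $Lz=0$, so $z$ has at least $q$ free coordinates. At each of these, $r_j^\pm\to(r_j\pm z_j)/2>0$. ∎

**Proof of Theorem 1.** (a) Suppose $p\ge2$ and put $q=\min(p,K_1)$. Start from one interior source atom. Its row is $\beta$, with $K_1$ positive entries. Apply Lemma 3 a total of $K_0-1$ times, after the first step always splitting a newly created row. The final output has at least $K_1+q(K_0-1)$ positive entries.

If $p=1$, choose $K_0$ positive source weights so that no nonempty proper subset sum equals a subset sum of $\beta$. The bipartite support graph of any coupling is then connected, because each connected component balances its source and target masses. It therefore has at least $K_0+K_1-1$ edges.

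(b) Let $L$ record the sums over $J_1,\dots,J_{g-1}$, padded with zeros. By (4), the two new rows have equal sums over these groups. They have equal total mass, so their sums over $J_g$ also agree. As $t\to0$, each new row therefore divides its mass among the groups in proportions tending to those of its parent. The proportions in the other rows converge to their previous values.

Start from one atom and split a heaviest atom $K_0-1$ times, taking each $t$ small enough. This gives the stated inequalities. All weights stay within a factor of two of each other, so each final weight is at least $1/(2K_0)$. ∎

### A.3 Varying both mixtures

Let $X$ be the space of ordered $\ell$-tuples of distinct points in $\mathbb R^p$. The cyclic group $\mathbb Z_\ell$ acts freely on $X$ by shifting labels. We use the following published result [17, Theorem 6.1].

> For a prime $\ell$ and $p\ge2$, the map $H^j(B\mathbb Z_\ell;\mathbb F_\ell)\to H^j(X/\mathbb Z_\ell;\mathbb F_\ell)$ is injective for $j\le(p-1)(\ell-1)$.

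Let $x\in H^2(X/\mathbb Z_\ell;\mathbb F_\ell)$ be the mod-$\ell$ first Chern class of the line bundle associated with the standard character. The corresponding class in $H^*(B\mathbb Z_\ell;\mathbb F_\ell)$ generates a polynomial ring. Hence
$$x^i\ne0\qquad\text{whenever }2i\le(p-1)(\ell-1).\tag{5}$$

**Proof of Proposition 1.** Identify $\mathbb R^p$ homeomorphically with an open ball in $\Theta$. A point of $X\times X$ then specifies two uniform measures on $\ell$ points. In the version with $\Theta$ replaced by $\mathbb R^p$, instead dilate each tuple so that its smallest distance is $\Delta$. Both operations are continuous and commute with relabeling.

Subtract $\ell^{-2}$ from each entry of the solver's output. This gives a continuous map
$$X\times X\longrightarrow V,$$
where $V$ is the space of real $\ell\times\ell$ matrices with zero row and column sums. The map is $\mathbb Z_\ell\times\mathbb Z_\ell$-equivariant, with the group shifting rows and columns. It is therefore a section of the associated vector bundle over $(X/\mathbb Z_\ell)^2$. A zero of this section is an input whose output is the independent coupling. It suffices to show that the Euler class is nonzero.

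Put $h=(\ell-1)/2$. By the discrete Fourier transform, $V\otimes\mathbb C$ is the sum of the characters $(a,b)$ with $a,b\ne0$ in $\mathbb Z_\ell$. Choosing one character from each conjugate pair identifies $V$ with the complex representation having $1\le a\le h$ and $1\le b\le\ell-1$.

Let $x,y$ denote the class in (5) on the two factors. Modulo $\ell$, the Euler class is
$$e=\prod_{a=1}^{h}\prod_{b=1}^{\ell-1}(ax+by)=\big(x^{\ell-1}-y^{\ell-1}\big)^h.$$
Here we used $\prod_{b\ne0}(z+by)=z^{\ell-1}-y^{\ell-1}$ and $a^{\ell-1}=1$ in $\mathbb F_\ell$.

Take $i=\lceil h/2\rceil$. Since $\ell\le2p-3$, we have $2(h-i)\le2i\le h+1\le p-1$. By (5) and the Künneth formula,
$$x^{(\ell-1)i}\,y^{(\ell-1)(h-i)}\ne0.$$
Its coefficient in $e$ is $\pm\binom hi$, which is nonzero modulo $\ell$ because $h<\ell$. All other terms have different bidegrees. Hence $e\ne0$. ∎

**Proof of Theorem 2.** For $p=1$ we have $\ell=1$, and the claim follows from Theorem 1(a). Let $p\ge2$.

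There is an input with $\ell$ interior atoms on each side whose output has $\ell^2$ positive entries. If $\ell\le p$, this follows from the proof of Theorem 1(a), applied to a target with $\ell$ interior atoms. Otherwise it follows from Proposition 1.

Put $q=\min(p,\ell)$ and apply Lemma 3 to rows $K_0-\ell$ times. No column loses positive entries, so each still has at least $q$. Now hold the source fixed, exchange the roles of the two mixtures, and apply Lemma 3 to columns $K_1-\ell$ times. Every step adds at least $q$ positive entries. ∎

### A.4 The moment-regularized program

Put $Z=\Theta\times\Theta$. The letter $A$ denotes constants independent of the inputs.

We use Kergin's interpolation estimate [19]. For points $z_0,\dots,z_D\in Z$ and $f\in C^D(Z)$, some polynomial of degree at most $D$ agrees with $f$ at these points and has coefficients bounded by $A\|f\|_{C^D}$. To see this by induction on $D$, write
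$$f(z)=f(z_0)+\sum_l(z-z_0)_l\,f_l(z),\qquad f_l(z)=\int_0^1\partial_lf\big(z_0+t(z-z_0)\big)\,dt,$$
and interpolate each $f_l$ at $z_1,\dots,z_D$.

Two couplings with at most $K_0K_1$ atoms each have at most $D+1$ atoms together. Therefore
$$\left|\int f\,d(\Omega-\Omega')\right|\le A\,\|f\|_{C^D}\,\|M(\Omega)-M(\Omega')\|.\tag{6}$$

**Proof of Lemma 2.** Write $C=\langle\widehat C,\phi\rangle$ and $z=-\widehat C/\rho$. Program (2) selects the Euclidean projection $M$ of $z$ onto the compact convex set $\mathcal M=M(\Pi(G,H))$. The projection is unique, and by (6) it determines $\Omega$.

Let $w=W_1(G,G')+W_1(H,H')$. By gluing, each coupling in $\Pi(G,H)$ is within $W_1$-distance $w$ of one in $\Pi(G',H')$, and conversely [6, Theorem 3.1]. Since $\phi$ is Lipschitz on $Z$, the Hausdorff distance between $\mathcal M$ and the corresponding set $\mathcal M'$ is some $h\le Aw$.

Let $M'$ be the projection of $z$ onto $\mathcal M'$, and choose $y\in\mathcal M$ with $\|y-M'\|\le h$. The projection inequality $\langle z-M,y-M\rangle\le0$ gives
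$$\langle z-M,M'-M\rangle\le h\|z-M\|.$$
Adding the symmetric inequality yields
$$\|M-M'\|^2\le h\big(\|z-M\|+\|z-M'\|\big)\le Aw.$$
Together with (6), this proves stability.

For the maps, apply (6) to $\mu_\theta(x)$ and to the coordinates of $\mu_\theta(x)T_{\theta\vartheta}(x)$, as functions of $(\theta,\vartheta)$. Their $C^D(Z)$ norms are at most $Ae^{-\|x\|^2/A}$. Thus
$$|\nu_G-\nu_{G'}|(x)+\|\nu_GT-\nu_{G'}T'\|(x)\le Ae^{-\|x\|^2/A}\sqrt w.$$
Also $\|T'(x)\|\le A(1+\|x\|)$, since $T'$ is a convex combination of affine maps with bounded coefficients. Integrating
$$\nu_G\|T-T'\|\le\|\nu_GT-\nu_{G'}T'\|+\|T'\|\,|\nu_G-\nu_{G'}|$$
gives the stated estimate.

Finally, the gradient of the objective at its minimizer is the matrix $[\widetilde C(\theta_i,\vartheta_j)]$. The minimizer therefore solves the linear transport problem with that cost, and (3) is complementary slackness. ∎

### A.5 Choosing the polynomial

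The vectors $M(\Omega)$ are uniformly bounded. For fixed $D$, it follows that $\widetilde C\to C$ in $\mathcal V$ and the penalty in (2) tends to zero as $\rho\to0$, both uniformly over inputs.

**Proof of Theorem 3.** Choose $w_1,\dots,w_{K_1}\in\mathbb R^p$ so that every $p+1$ of them are affinely independent. By compactness, there is $\gamma>0$ such that
$$\max_{j,j'\in S}\langle w_j-w_{j'},v\rangle\ge\gamma\|v\|\qquad\text{whenever }|S|=p+1,\ v\in\mathbb R^p.\tag{7}$$
By interpolation in $\vartheta$, choose a polynomial $C$ with $C(\theta,\vartheta_j)=\langle w_j,\theta\rangle$ for all $j$, increasing $D$ if necessary. Take $\rho$ small enough that $\|\nabla_\theta(\widetilde C-C)\|\le\gamma/3$ on $Z$ for every input.

Suppose rows $i\ne i'$ are both positive on a set $S$ of $p+1$ columns. By (3), the difference $\widetilde C(\theta_i,\vartheta_j)-\widetilde C(\theta_{i'},\vartheta_j)$ is constant over $j\in S$. The mean value inequality on the convex set $\Theta$ then gives
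$$|\langle w_j-w_{j'},\theta_i-\theta_{i'}\rangle|\le\tfrac23\gamma\|\theta_i-\theta_{i'}\|\qquad(j,j'\in S).$$
This contradicts (7).

If row $i$ has $e_i$ positive entries, its support contains $\binom{e_i}{p+1}\ge e_i-p$ sets of size $p+1$. No such set occurs in two rows. Hence $\sum_ie_i\le pK_0+\binom{K_1}{p+1}$.

For location mixtures, $c(\theta,\vartheta)=\|\theta-\vartheta\|^2+\text{const}$. On $\Pi(G,H)$, this is equivalent to the cost $-2\langle\theta,\vartheta\rangle$. Choosing each $w_j$ close enough to $-2\vartheta_j$, and then $\rho$ small enough, gives $\eta$-optimality. ∎

**Proof of Theorem 4.** Choose $D$ so large that some element of $\mathcal V$ is within $\eta/8$ of $c$, uniformly on $Z$.

Call $f\in\mathcal V$ *degenerate* if there exist:

- distinct points $\theta_1,\dots,\theta_m\in\mathbb R^p$ with $m\le K_0$;
- distinct points $\vartheta_1,\dots,\vartheta_n\in\mathbb R^p$ with $n\le K_1$;
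- a set $E\subset[m]\times[n]$ with $|E|\ge(p+1)(K_0+K_1)$;
- numbers $u_i,v_j$ with $f(\theta_i,\vartheta_j)=u_i+v_j$ for all $(i,j)\in E$.

Fix $m,n,E$. We may normalize $u_1=0$, so the points and the numbers together involve $(p+1)(m+n)-1<|E|$ parameters. For each choice of them, the equations define an affine subspace of $\mathcal V$ of codimension $|E|$. This is because polynomials of degree at most $D$ interpolate arbitrary values at $|E|\le D+1$ distinct points.

The set of pairs consisting of parameters and a solution $f$ is therefore semialgebraic, of dimension less than $\dim\mathcal V$. Projection does not increase semialgebraic dimension, and closure preserves it [20, Section 2.8]. There are finitely many choices of $m,n,E$, so the degenerate polynomials are nowhere dense in $\mathcal V$.

Choose $C$ outside their closure with $\|C-c\|_\infty\le\eta/4$. Take $\rho$ so small that $\widetilde C$ is never degenerate and the penalty in (2) is at most $\eta/2$. By (3), every output has fewer than $(p+1)(K_0+K_1)$ positive entries. Comparing (2) with an optimal plan for $c$ shows that the excess cost is at most $2\|C-c\|_\infty+\eta/2\le\eta$.

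For a fixed target, the $\vartheta_j$ are no longer parameters. The parameter count is at most $(p+1)K_0+K_1-1$, and the same argument applies with $|E|\ge(p+1)K_0+K_1$. ∎

**Proof of Corollary 1.** (a) The bounds follow from Theorems 1, 3 and 4, together with the trivial upper bound $K_0K_1$. For $K_1=p+1$, both sides equal $pK_0+1$. The case $K_0=1$ is immediate. For $K_0=2$, the solver of Theorem 3 has two rows sharing at most $p$ columns, so its size is at most $K_1+p$. If $K_1>p$, that solver never has two full rows, which gives $s_H<K_0K_1$ for $K_0\ge2$.

(b) Theorem 4 gives the upper bound $\min\{K^2,\,2(p+1)K-1\}$, with an $\eta$-optimal solver.

For the lower bound, let $\ell$ be the largest prime at most $\min(K,2p-3)$. By the prime number theorem, $\ell=(1-o(1))\min(K,2p)$. If $K\le2p$, Theorem 2 gives at least $\ell^2=(1-o(1))K^2$. If $K>2p$, then eventually $\ell\ge p$, and Theorem 2 gives at least
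$$\ell^2+2p(K-\ell)=2pK-\ell(2p-\ell)=(1-o(1))\,2pK.$$

Finally, let $K$ be an odd prime. If $p\ge(K+3)/2$, take $\ell=K$ in Proposition 1. If $p\le(K-3)/2$, then $2(p+1)K-1<K^2$, and Theorem 4 applies. ∎
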